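# The sample cost of label noise in statistical query learning: a Neyman–Pearson characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels are flipped at random, a finite concept class can be learned to error $\varepsilon$ from a number of examples linear in $1/\varepsilon$. The general method for designing efficient noise-tolerant learners, the simulation of statistical queries, uses a quadratic number. The question of whether this loss can be avoided dates from the 1990s. The loss is now known to be necessary for statistical query learning of halfspaces, but the dependence on $\varepsilon$ for a general class has remained undetermined. We determine it for every class that is learnable from statistical queries, under any fixed class-conditional noise rates. The optimal exponent of $1/\varepsilon$ is $\min\{2,1/(1-\rho)\}$. The parameter $\rho$ comes from a noise-free Neyman–Pearson problem: $\alpha^\rho$ is the power attainable by a polynomially long list of level-$\alpha$ tests built from the null distribution alone. The learner that attains this exponent can be run on samples, and the reductions in both directions preserve polynomial time. We also show that every exponent in $[1,2]$ occurs.

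## 1 Introduction

Random classification noise (Angluin and Laird, 1988) is the simplest model of mislabeled data, and its statistical cost is small. At a fixed noise rate, minimizing the training error over a finite class $\mathcal C$ achieves error $\varepsilon$ with $O(\varepsilon^{-1}\log|\mathcal C|)$ examples (Laird, 1988). This minimization is usually intractable. Most efficient noise-tolerant learners are instead *statistical query* (SQ) algorithms (Kearns, 1998), which see the data only through approximate expectations.

The sample size of such learners has been studied from two sides. *On the algorithmic side*, Aslam and Decatur (1998a) showed by boosting that a sample size nearly quadratic in $1/\varepsilon$ suffices for every SQ-learnable class. Their relative-error queries (Aslam and Decatur, 1998b) gave a nearly linear dependence without noise. Whether the same is possible under classification noise was left open (see also Aslam, 1995). *On the hardness side*, Decatur et al. (2000) used one-way functions to construct classes for which efficient learners need polynomially more examples than inefficient ones. Diakonikolas et al. (2023a,b) proved that SQ learners need a quadratic dependence for large-margin halfspaces and for biased Gaussian halfspaces.

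These lower bounds concern particular classes. They do not tell us which classes admit a linear dependence, or whether linear and quadratic are the only possibilities. Feldman (2017) characterized the SQ complexity of an arbitrary problem by a statistical dimension. For noisy learning, that dimension has to be evaluated anew for each accuracy, tolerance and noise rate, and to our knowledge no general formula for the dependence on $\varepsilon$ has been derived from it.

In this paper, we give such a formula. It is stated in the language of Neyman–Pearson (NP) classification (Cannon et al., 2002; Scott and Nowak, 2005), where one maximizes power subject to a bound $\alpha$ on the type I error. Consider an algorithm that sees clean data from one label only and lists polynomially many tests. Let $\alpha^\rho$ be the power against the other label that it can guarantee for some level-$\alpha$ test on the list. We prove that the optimal exponent of $1/\varepsilon$ for SQ learning under label noise is

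$$\min\Big\{2,\ \frac{1}{1-\rho}\Big\}.$$

This result has three consequences. First, it identifies the classes with a nearly linear dependence ($\rho=0$) and those with a subquadratic one ($\rho<1/2$). Second, the exponent is attained with actual samples. This is not automatic, because efficiently answering many adaptive queries can require polynomially more data than answering one (Hardt and Ullman, 2014). Finally, for every $a\in[1,2]$ there is a class that is learnable in polynomial time from about $\varepsilon^{-a}$ noisy examples, and for which no SQ learner has a smaller exponent. All of our lower bounds are unconditional, and all of them are for SQ algorithms.

Section 2 sets up the model. Section 3 defines the NP problem and presents one reduction in each direction. Section 4 analyzes the reductions and states the characterization. Section 5 evaluates it on three families of classes, and Section 6 lists remaining questions. The proofs are in the Appendix.

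## 2 Notation and Noise Model

For each size parameter $d\ge2$, let $\mathcal C_d$ be a class of functions from a finite set $\mathcal X=\mathcal X_d$ to $\{0,1\}$. For a measure $D$, we write $D(\phi)=\int\phi\,dD$, and we identify sets with their indicators. The feature $X$ has an unknown distribution $D$. Its clean label is $Y=c(X)$ for an unknown $c\in\mathcal C_d$.

**Assumption 1.** Given $X$, the observed label $\tilde Y$ equals $1-Y$ with probability $\eta_Y$ and equals $Y$ otherwise. The rates $\eta_0,\eta_1\ge0$ are known constants with $\kappa:=1-\eta_0-\eta_1>0$.

This is the class-conditional noise model. It includes symmetric and one-sided noise.

A *query* is a function with values in $[0,1]$. An answer of *tolerance* $\tau$ is any number within $\tau$ of its expectation. Algorithms may be randomized, and they must succeed against every oracle that gives valid answers. The oracle may use past queries, but not coins that the algorithm has yet to use. By halting an algorithm early, we assume that its resource bounds hold even when it receives invalid answers.

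**Assumption 2.** We have $|\mathcal C_d|\ge3$, and $\log|\mathcal X_d|$ and $\log|\mathcal C_d|$ are at most polynomial in $d$. Moreover, the class is SQ-learnable without noise. That is, for some constant $K$ and all $\varepsilon\in(0,1/2]$, $D$ and $c$, an algorithm making $(d/\varepsilon)^K$ queries about $(X,Y)$ of tolerance $(\varepsilon/d)^K$ returns $h$ with $D(h\ne c)\le\varepsilon$ with probability at least $2/3$.

Noise-free SQ learnability is necessary for noisy SQ learnability, since a query can average over the noise itself.

To measure sample size, we use the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017). It answers a query $\phi(X,\tilde Y)$ with mean $p$ to within

$$\sqrt{p/n}+1/n,$$

which is the accuracy of an average over $n$ examples. (Their definition has $\max\{\sqrt{p(1-p)/n},1/n\}$. Asking both $\phi$ and $1-\phi$ shows that the two forms agree up to a constant factor in $n$.)

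**Definition 1.** A *noisy learner with exponent $a$* has the following guarantee for some constant $K$ and all $d$, $\varepsilon\in(0,1/2]$, $D$ and $c$. It makes at most $(d/\varepsilon)^K$ queries to $\mathrm{VSTAT}(d^K\varepsilon^{-a})$, and with probability at least $2/3$ it returns $h$ with $D(h\neq c)\le\varepsilon$. The *sample exponent* $a^*$ is the infimum of the exponents of noisy learners.

Our definitions have two versions. In the *query version*, computation is free. In the *polynomial-time version*, all algorithms, including the one in Assumption 2, run in polynomial time and describe their queries and outputs by circuits. Results hold in both versions unless stated otherwise.

We will often simulate queries to a conditional distribution using the following fact:

$$\text{if }0\le u\le v\text{ and both are estimated within }\tau v/4,\text{ the ratio of the estimates is within }\tau\text{ of }u/v. \tag{1}$$

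Here $v>0$ and $\tau\le1$. Indeed, the error is at most $(\tau v/2)/(3v/4)$.

The notation $\tilde O(\cdot)$ hides factors polynomial in $d$ and $\log(1/\varepsilon)$. "With high probability" means with probability at least $1-(\varepsilon/d)^C$, for any prescribed constant $C$. An algorithm has *depth* $T$ if its queries can be divided into $T$ batches, each determined by the coins and the answers to earlier batches.

## 3 Methodology

We first define the noise-free testing problem (Section 3.1). Algorithm 1 turns a solution of it into a noisy learner (Section 3.2), and Algorithm 2 does the reverse (Section 3.3).

### 3.1 NP screening without label noise

Fix a label $y$. A *null* is a distribution $Q$ supported on $\{c=y\}$, and an *alternative* is a distribution $P$ supported on $\{c\ne y\}$. A test $g\subseteq\mathcal X$ has type I error $Q(g)$ and power $P(g)$.

**Definition 2.** A *screening algorithm for label $y$ with exponent $\rho\in[0,1)$* has the following guarantee for some constant $K\ge1$ and all $d$ and $\alpha\in(0,1/2]$. It makes at most $(d/\alpha)^K$ queries of tolerance $(\alpha/d)^K$ to $Q$, and it outputs at most $(d/\alpha)^K$ tests. For every $c\in\mathcal C_d$, null $Q$ and alternative $P$, with probability at least $1/2$, some output $g$ satisfies

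$$Q(g)\le\alpha\qquad\text{and}\qquad P(g)\ge\alpha^\rho/d^K.$$

The *NP exponent* $\rho_y$ is the infimum of such $\rho$, and it is $1$ if there is none.

The algorithm knows neither $c$ nor $P$, and it need not identify the useful test. Neither the noise nor $\varepsilon$ appears in the definition.

**Example 1.** Let $c$ be the conjunction of the variables $x_i$, $i\in S$, on $\{0,1\}^d$, and let $y=1$. List the $d$ tests $\{x_i=0\}$. Those with $i\in S$ have type I error zero and together cover $\{c=0\}$, so one of them has power at least $1/d$. Hence $\rho_1=0$. We will see that $\rho_0=1$.

### 3.2 Algorithm 1: from screening to noisy learning

Algorithm 1 repeatedly halves a bound $\mu$ on the error of its hypothesis $h$. Within $\{h=y\}$, it looks for the set of mistakes $W=\{h=y,\ c\neq y\}$. Screening produces nested lists of smaller and smaller cells, a few of which contain most of $W$. Two subroutines, Shrink and Purge, extract mistakes from cells. They are specified in Lemmas 2 and 3.

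Suppose that each label $y$ with $\eta_y>0$ has a screening algorithm with exponent $\rho$ and constant $K$. For a constant integer $J\ge1$, put $\zeta=1/(8(J+1))$ and define $\alpha$, $s$ and $f_j$ by

$$8\ln(1/\zeta)\,d^K\alpha^{1-\rho}=(\zeta\varepsilon)^{1/J},\qquad s=\lceil d^K\alpha^{-\rho}\ln(1/\zeta)\rceil,\qquad f_j=(4\alpha)^j. \tag{2}$$

Let $N=4s+\lceil8C\ln(d/\varepsilon)\rceil$ for a large constant $C$.

> **Algorithm 1.** Start with $h\equiv0$ and $\mu=1$. While $\mu>\varepsilon$, do the following.
>
> 1. For each $y$ with $\eta_y=0$, let $Z^y$ be the output of Shrink on $A=\{h=y\}$, with $f=1$.
> 2. For each $y$ with $\eta_y>0$, let $\mathcal G_0$ consist of the single cell $\{h=y\}$. For $j=0,\dots,J$:
>    - Let $Z_j$ be the output of Purge on $\mathcal G_j$, with $f=f_j$ and $m=\alpha f_j$.
>    - If $j<J$, then for each $A\in\mathcal G_j$, run the screening algorithm $N$ times at level $\alpha$ on the null $D(\cdot\mid A\cap\{c=y\})$. For each returned test $g$, and also for $g=\mathcal X$, estimate the mass of $(A\cap g)\setminus Z_j$ within $\alpha f_j$. Add this set to $\mathcal G_{j+1}$ if the estimate is at most $3\alpha f_j$.
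>
>    Then set $Z^y=Z_0\cup\dots\cup Z_J$.
> 3. Flip $h$ on $Z^0\cup Z^1$ and halve $\mu$.
>
> Output $h$.

Step 2 needs the clean null distribution, although only noisy labels are observed. We obtain its expectations from (1) and the linear noise correction of Lemma 1. This correction is due to Kearns (1998) and, in class-conditional form, to Natarajan et al. (2013). Yao et al. (2021) used a correction of this kind to recover the clean type I error of a test from corrupted labels, which is also its role in Step 2.

### 3.3 Algorithm 2: from noisy learning to screening

Suppose that we have a noisy learner with exponent $a\in[1,2)$ and constant $K$, and that $\eta_y>0$. For a query $\phi$ and a label $z$, let

$$\phi_z(x)=(1-\eta_z)\phi(x,z)+\eta_z\phi(x,1-z).$$

This is the conditional mean of the query at a point with clean label $z$. Put $\omega=\sqrt{\eta_y}/4$. Given $\beta\in(0,1)$, define $\mu$ and $n$ by

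$$n=d^K(\mu/4)^{-a},\qquad n\mu^2=\omega^2\beta. \tag{3}$$

Then $\mu\le1/2$ and $1/\mu\le n\le\mathrm{poly}(d)\,\beta^{-2/(2-a)}$.

The procedure $\mathrm{Probe}(Q,\beta)$ runs the learner with accuracy $\mu/4$. It answers each query $\phi$ by an estimate of $Q(\phi_y)$ of tolerance $1/(2n)$, as if every clean label were $y$. It outputs the sets $\{\phi_{1-y}\ge i/k\}$ for all queries $\phi$ and all $1\le i\le k:=\lceil4n\rceil$. It also outputs $\{h\ne y\}$, where $h$ is the learner's hypothesis.

> **Algorithm 2.** Given $\alpha$ and a constant integer $J\ge1$, set $\beta=\alpha^{1/J}$ and $\mathcal H_0=\{\mathcal X\}$.
>
> 1. For $j=0,\dots,J-1$ and each $A\in\mathcal H_j$, run $\mathrm{Probe}(Q(\cdot\mid A),\beta)$ independently $2J$ times. Answer its queries through (1), using queries to $Q$ of tolerance $\alpha/(8n)$. Add $A\cap g$ to $\mathcal H_{j+1}$ for every returned $g$.
> 2. Output $\mathcal H_0\cup\dots\cup\mathcal H_J$.

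## 4 Theory

Section 4.1 explains the value of the exponent and states the properties of the subroutines. Sections 4.2 and 4.3 analyze the two algorithms, and Section 4.4 combines the results.

### 4.1 Rationale behind Algorithm 1

The following calculation is informal. Suppose that the mistakes have mass $\mu$. Screening offers a cell of mass $f$ that contains mistakes of mass about $\mu f^\rho$. The noise in this cell has size about $\sqrt{f/n}$, so the mistakes become visible when $n\approx f^{1-2\rho}/\mu^2$.

If $\rho\ge1/2$, smaller cells do not help and $n\approx\mu^{-2}$. If $\rho<1/2$, they help until the mistakes fill the cell. This happens when $\mu f^\rho=f$, which gives $n\approx1/f=\mu^{-1/(1-\rho)}$.

Two obstacles stand in the way of an algorithm. Screening directly at level $f$ needs tolerance $f^K$, which is too expensive. We therefore descend in $J$ small steps. In addition, the cells overlap, and a union of individually accurate corrections can be inaccurate. Purge combines these corrections at small depth.

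In the next three lemmas, Assumptions 1 and 2 are in force. In Lemmas 2 and 3, the parameters $f,\mu,m$ lie in $[(\varepsilon/d)^{O(1)},1]$, lists have size $(d/\varepsilon)^{O(1)}$, and the conclusions hold with high probability.

**Lemma 1.** *Let $D(A)\le f$ and $0<\sigma\le f$. For any query $\psi$, two calls to $\mathrm{VSTAT}(16f/(\kappa\sigma)^2)$ estimate $\mathbb E[1_A(X)\psi(X,Y)]$ within $\sigma$.*

**Lemma 2 (Shrink).** *Let $D(A)\le f$.*

*(a) Let $W=A\cap\{c\ne y\}$ and $D(W)\le\mu\le f$. With $\tilde O(1)$ calls to $\mathrm{VSTAT}(\tilde O(f/\mu^2))$, one can find $Z\subseteq A$ with $D(Z\triangle W)\le\mu/4$. If $\eta_y=0$, then $\mathrm{VSTAT}(\tilde O(1/\mu))$ suffices.*

*(b) Let $m\le f$. With $\tilde O(1)$ calls to $\mathrm{VSTAT}(\tilde O(f/m^2))$, one can find $h$ with $D(A\cap\{h\ne c\})\le m$.*

Part (b) with $A=\mathcal X$ is the quadratic bound of Aslam and Decatur (1998a).

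**Lemma 3 (Purge).** *Let $W=\{h=y,\ c\neq y\}$ satisfy $D(W)\le\mu$. Let $\mathcal G$ be a list of subsets of $\{h=y\}$, each of mass at most $f$. Let $m\le f$, and let $\zeta\in(0,1)$ be a constant. With $\tilde O(|\mathcal G|)$ calls to $\mathrm{VSTAT}(\tilde O(f/m^2))$, at depth $\tilde O(1)$, one can find $Z\subseteq\{h=y\}$ such that*

$$D(Z\setminus W)\le\zeta\mu\qquad\text{and}\qquad D\big((A\cap W)\setminus Z\big)\le m\ \text{ for all }A\in\mathcal G.$$

The proof raises fractional weights on many sets at once, as in parallel algorithms for covering problems (Luby and Nisan, 1993).

### 4.2 Theoretical properties of Algorithm 1

**Theorem 1.** *Under Assumptions 1 and 2, suppose that every label $y$ with $\eta_y>0$ has a screening algorithm with exponent $\rho<1$. For every $\delta>0$ and all large enough $J$, Algorithm 1 is a noisy learner with exponent $1/(1-\rho)+\delta$. Moreover, it can be run on $\mathrm{poly}(d)\,\varepsilon^{-1/(1-\rho)-\delta}$ independent noisy examples in place of the oracle.*

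The proof follows at most $s^j$ cells at level $j$, which carry almost all of the remaining mistakes. The algorithm never learns which cells these are. At level $J$, their total mass is at most $(4s\alpha)^J\le\zeta\varepsilon$. The tolerance and the depth of screening cost only a fixed power of $1/\alpha$, and this cost becomes negligible as $J$ grows.

### 4.3 Theoretical properties of Algorithm 2

**Lemma 4.** *In the setting of Section 3.3, let $\rho=1-1/a$. For every $c$, null $Q$ and alternative $P$, with probability at least $2/3$, $\mathrm{Probe}(Q,\beta)$ outputs a set $g$ for which $t=\max\{Q(g),1/n\}$ satisfies*

$$t\le\beta\qquad\text{and}\qquad P(g)\ge\frac{\omega}{4d^K}\,t^\rho.$$

Answering queries according to a reference distribution is the usual device in SQ lower bounds (Kearns, 1998; Feldman, 2017). Here we use it to construct tests. On the mixture $(1-\mu)Q+\mu P$, a successful learner must detect $P$. When $n\mu^2$ is small, a query can do so only through a set that is much more likely under $P$ than under $Q$.

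**Theorem 2.** *Under Assumption 1, suppose that there is a noisy learner with exponent $a\in[1,2)$, and let $\eta_y>0$. For every $\delta\in(0,1/2)$ and all large enough $J$, Algorithm 2 is a screening algorithm for label $y$ with exponent $1-1/a+\delta$.*

### 4.4 The characterization

**Theorem 3.** *Under Assumptions 1 and 2, let $\rho^*=\max\{\rho_y:\eta_y>0\}$, with $\rho^*=0$ if there is no noise. Then*

$$a^*=\min\Big\{2,\ \frac1{1-\rho^*}\Big\},$$

*where $1/0=\infty$. For every $\delta>0$, the class can be learned from $\mathrm{poly}(d)\,\varepsilon^{-a^*-\delta}$ independent noisy examples. In the polynomial-time version, this learner runs in polynomial time.*

In particular, $a^*$ depends on the noise rates only through which of them are positive. Also, any polynomial-time learner that makes adaptive queries to $\mathrm{VSTAT}(\mathrm{poly}(d)\varepsilon^{-a})$ can be replaced by a polynomial-time learner that uses $\mathrm{poly}(d)\varepsilon^{-a-\delta}$ examples in total.

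In the query version, $\rho_y$ can be described without reference to algorithms.

**Proposition 1.** *In the query version, under Assumption 2, a screening algorithm for label $y$ with exponent $\rho$ exists if and only if the following holds for some $K\ge1$. For all $d$, all $\alpha\in(0,1/2]$ and every distribution $R$ on $\mathcal X$, there is a list $\mathcal G$ of at most $(d/\alpha)^K$ sets with this property. Whenever $c\in\mathcal C_d$ has a null $Q$ with*

$$\max_{g\in\mathcal G}|Q(g)-R(g)|\le(\alpha/d)^K,$$

*the set $\{c\ne y\}$ is covered by at most $d^K\alpha^{-\rho}$ members of $\mathcal G$, each of $R$-measure at most $\alpha$.*

Thus $\rho_y$ resembles a box-counting dimension. One direction of the proof is the multiplicative-weights argument of Feldman (2017).

## 5 Analysis of Specific Classes

### 5.1 Conjunctions and halfspaces

**Proposition 2.** *Let $t(d)\to\infty$, however slowly. Monotone conjunctions of at most $t(d)$ variables on $\{0,1\}^d$ have $\rho_0=1$ and $\rho_1=0$.*

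Conjunctions are SQ-learnable (Kearns, 1998), so $a^*=2$ if $\eta_0>0$ and $a^*=1$ if $\eta_0=0$. Decision lists and halfspaces on $\{0,1\}^d$ are also SQ-learnable (Kearns, 1998; Blum et al., 1998). They contain conjunctions and their complements, so they have $a^*=2$ as soon as either rate is positive.

### 5.2 Decision trees on a few ordered attributes

**Proposition 3.** *Let $\mathcal X=\{0,\dots,2^\ell-1\}^k$ with $(2\ell)^k\le\mathrm{poly}(d)$. Decision trees with at most $d$ leaves and threshold splits satisfy Assumption 2 and have $\rho_0=\rho_1=0$. Hence $a^*=1$.*

This agrees with the fast rates known for dyadic decision trees (Blanchard et al., 2007), and we include it as an illustration.

### 5.3 Intermediate exponents

**Theorem 4.** *For every $\rho\in(0,1/2)$, there is a class satisfying Assumption 2 with $\rho_0=\rho$ and $\rho_1=0$. The class is defined by a table of size $\mathrm{poly}(d)$. The upper bounds are attained in polynomial time given this table, and the lower bound holds in the query version. Consequently, when $\eta_0>0$, every number in $[1,2]$ is the sample exponent of some class.*

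The concepts are products $S_{i_1}\times\dots\times S_{i_H}$. Each factor comes from a fixed random family of subsets of $\{1,\dots,B\}$, each of size about $B^\rho$. Under a uniform null, guessing one symbol divides the type I error by $B$ and the power by about $B^\rho$. A hypercontractive inequality shows that no polynomial list of tests achieves a better exponent. Under other nulls, guessing a symbol can be less effective, but in that case the null narrows the factor down to a short list.

## 6 Discussion

We determined the exponent of $1/\varepsilon$ for SQ learning under class-conditional noise. Three questions remain. First, our lower bounds do not apply to algorithms outside the SQ model, and it would be interesting to derive an intermediate exponent from a standard hardness assumption. Second, the classes of Theorem 4 are constructed for the purpose, and we do not know a familiar geometric class with $1<a^*<2$. Third, we did not track the polynomial in $d$, whose degree in Theorem 1 grows as $\delta\to0$, or allow the noise rates to vary with $\varepsilon$.

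# Appendix

## A Extra Lemmas

**Lemma 5.** *Under Assumption 2, there is a constant $K_1$ such that the following holds. Let $\nu$ be a measure with $\nu(\mathcal X)\le2$, and let $\xi\in(0,1/2]$. Suppose that $\nu(\psi(\cdot,c(\cdot)))$ can be estimated within $\sigma=(\xi/d)^{K_1}$ for every query $\psi$. Then $\mathrm{poly}(d/\xi)\log(2/\gamma)$ such estimates yield $h$ with $\nu(h\ne c)\le\xi$, with probability at least $1-\gamma$.*

*Proof.* Run the noise-free learner $O(\log(2/\gamma))$ times with accuracy $\xi/4$. Answer each query by the ratio of its estimate to an estimate of $\nu(\mathcal X)$. Return the hypothesis with the smallest estimated $\nu$-error.

If $\nu(\mathcal X)\le\xi$, any output is acceptable. Otherwise, by (1), the answers have tolerance $4\sigma/\xi$ for $\nu/\nu(\mathcal X)$, which suffices when $K_1$ is large. With probability at least $1-\gamma$, some run has $\nu$-error at most $\xi/2$. The selected hypothesis then has $\nu$-error at most $\xi/2+2\sigma\le\xi$. ∎

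**Lemma 6.** *Suppose that an algorithm makes at most $q$ calls to $\mathrm{VSTAT}(n)$, has depth $T$, and succeeds with probability at least $5/6$. Then it can be run on $T\lceil2n\ln(12q)\rceil$ examples, with success probability at least $2/3$.*

*Proof.* Let $L=\ln(12q)$. Answer each batch by averages over a fresh sample of size $n'=\lceil2nL\rceil$. Given the coins and the earlier samples, the batch is fixed. By Bernstein's inequality, a query with mean $p$ is answered within

$$\sqrt{2pL/n'}+2L/(3n')\le\sqrt{p/n}+1/n,$$

except with probability $2e^{-L}$. So all answers are valid with probability at least $5/6$. On this event, the run coincides with a run against the valid oracle that replaces each invalid average by the true mean. That oracle does not use the algorithm's coins. ∎

**Lemma 7.** *Fix $\rho\in(0,1/2)$. For a large enough integer $b$, let $B=2^b$ and $M=2^{b^2}$. There are sets $S_1,\dots,S_M\subseteq[B]=\{1,\dots,B\}$ such that:*

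*(a) $B^\rho/2\le|S_i|\le2B^\rho$ for all $i$;*

*(b) for every nonempty $L\subseteq[B]$ and every $u\ge8b^2|L|^\rho$, at most $8b|L|/u$ indices $i$ satisfy $|S_i\cap L|\ge u$.*

*Proof.* Put each symbol in each set independently with probability $B^{\rho-1}$. By Chernoff's bound, (a) fails with probability at most $2Me^{-B^\rho/8}=o(1)$.

For (b), let $l=|L|$. It suffices to consider integers $u\le l$. Since $B^{\rho-1}l\le l^\rho$,

$$\Pr(|S_i\cap L|\ge u)\le(el^\rho/u)^u\le2^{-u}.$$

Let $k=\lfloor8bl/u\rfloor+1$. Because $b^2\le u/2$, the probability that at least $k$ indices qualify is at most

$$M^k2^{-uk}\le2^{-uk/2}\le2^{-4bl}.$$

For each $l$, there are at most $2^{2bl}$ pairs $(L,u)$. Hence (b) fails with probability at most $\sum_{l\ge1}2^{-2bl}=o(1)$. ∎

## B Proofs

**Proof of Lemma 1.** Define

$$\tilde\psi(x,z)=(1-\eta_{1-z})\psi(x,z)-\eta_z\psi(x,1-z)\in[-1,1].$$

Direct substitution gives $\mathbb E[\tilde\psi(X,\tilde Y)\mid X]=\kappa\,\psi(X,Y)$. Query the positive and negative parts of $1_A\tilde\psi$, subtract the answers, and divide by $\kappa$. Both queries have mean at most $f$. With $n=16f/(\kappa\sigma)^2$, the error is at most

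$$(2/\kappa)\big(\sqrt{f/n}+1/n\big)\le\sigma/2+\sigma/8.\qquad∎$$

**Proof of Lemma 2.** (a) Let $T=\lceil\log_2(8f/\mu)\rceil$, $\xi=1/(8T)$, $v_k=2^{-k}f$ and $A_0=A$. We maintain $D(A_k\setminus W)\le v_k$. For $k<T$, the measure

$$\nu_k=v_k^{-1}D|_{A_k\setminus W}+\mu^{-1}D|_{A_k\cap W}$$

has mass at most $2$, where the bar denotes restriction. Use Lemma 5 to find $h_k$ with $\nu_k(h_k\ne c)\le\xi$, and set $A_{k+1}=A_k\cap\{h_k\ne y\}$.

Every point of $A_{k+1}\setminus W$ is a mistake of $h_k$, so this set has mass at most $\xi v_k\le v_{k+1}$. Every point of $W$ removed in this step is also a mistake, so these points have mass at most $\xi\mu$. Therefore $Z=A_T$ satisfies

$$D(Z\triangle W)\le v_T+T\xi\mu\le\mu/4.$$

Lemma 5 requires accuracy $\sigma=1/\tilde O(1)$, and we estimate each part of $\nu_k$ within $\sigma/2$. For $k<T$ we have $v_k\ge\mu/8$, and hence $D(A_k)\le9v_k$. By Lemma 1, the first part needs $n=O(1/(\sigma^2v_k))=\tilde O(1/\mu)$. The second part needs $n=\tilde O(f/\mu^2)$.

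If $\eta_y=0$, estimate the second part with the query $1_{A_k}(x)\psi(x,1-y)1\{\tilde y\ne y\}$ instead. Its mean is $\kappa\int_{A_k\cap W}\psi(x,1-y)\,dD\le\mu$, so $n=\tilde O(1/\mu)$ suffices.

(b) Start with $h\equiv0$ and the bound $\mu=f$ on its error in $A$. For $y=0,1$, apply (a) to $A\cap\{h=y\}$, and then flip $h$ on the two returned sets. The error in $A$ is now at most $\mu/2$. Repeat until $\mu\le m$. ∎

**Proof of Lemma 3.** Assume that $\mathcal G$ is nonempty, and let $T=\lceil\log_2(2|\mathcal G|/\mu)\rceil$. By Lemma 2(b), run in parallel for all $A\in\mathcal G$, we find $E_A\subseteq A$ with

$$D\big(E_A\triangle(A\cap W)\big)\le m':=\zeta m/(4T).$$

Start with weights $w_A=2^{-T}$, and let $F=\sum_Aw_A1_{E_A}$ for the current weights. In each of $T$ rounds, use Lemma 1 to estimate every

$$u_A=D(E_A\cap W\cap\{F<1\})$$

within $m/8$, and double each $w_A$ whose estimate is at least $m/2$. At the end, output $Z=\{F\ge1\}$.

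The numbers $u_A$ never increase. If $w_A$ is doubled in every round, it reaches $1$ and the final $u_A$ is zero. Otherwise the final $u_A$ is below $5m/8$. In both cases,

$$D((A\cap W)\setminus Z)\le5m/8+m'\le m.$$

A weight is doubled only when $u_A\ge3m/8$. The weight added in one round is therefore at most

$$\frac8{3m}\sum_Aw_Au_A=\frac8{3m}\int_{W\cap\{F<1\}}F\,dD\le\frac{3\mu}m.$$

The final total weight is at most $\mu+3T\mu/m\le4T\mu/m$. Since $1_Z\le F$, we get

$$D(Z\setminus W)\le\sum_Aw_AD(E_A\setminus W)\le4T\mu m'/m=\zeta\mu.$$

The resource bounds follow from Lemmas 1 and 2(b). ∎

**Proof of Theorem 1.** By (2), $\alpha\le1/8$ and $(4s\alpha)^J\le\zeta\varepsilon$. Also,

$$1/\alpha=\tilde O\big(\varepsilon^{-1/(J(1-\rho))}\big). \tag{4}$$

*Simulating the null.* By the admission rule, every $A\in\mathcal G_j$ has $D(A)\le f_j$. Let $\tau=(\alpha/d)^K$. To answer a screening query $\phi$, use Lemma 1 to estimate $D(\phi1_{A\cap\{c=y\}})$ and $D(A\cap\{c=y\})$ within $\tau\alpha f_j/4$, and take the ratio. By (1), the answer is valid whenever $D(A\cap\{c=y\})\ge\alpha f_j$. Otherwise the answers will not matter.

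*Halving the error.* Suppose that $D(h\ne c)\le\mu$ and $\mu>\varepsilon$. Fix $y$ and let $W=\{h=y,\ c\ne y\}$. After Step 3, the mistakes in the former set $\{h=y\}$ form the set $Z^y\triangle W$. So it suffices to show that $D(Z^y\triangle W)\le\mu/4$. For $\eta_y=0$, this is Lemma 2(a). Let $\eta_y>0$.

For the analysis, we mark at most $s^j$ cells at level $j$ and assign them disjoint *loads* $W_A\subseteq W\cap A$. The root is marked, with load $W$. Let $A$ be marked at level $j<J$. By Lemma 3,

$$D((A\cap W)\setminus Z_j)\le\alpha f_j. \tag{5}$$

Suppose first that $D(A\cap\{c=y\})<\alpha f_j$. Then $A\setminus Z_j$ has mass at most $2\alpha f_j$, so it is admitted. Mark it, with load $W_A\setminus Z_j$.

Otherwise the screening runs receive valid answers, and we consider them one at a time. Before each run, let $P$ be $D$ conditioned on the unassigned part of $W_A\setminus Z_j$. We stop if that part has mass zero. Given the past, with probability at least $1/2$ the run returns a test $g$ with type I error at most $\alpha$ and $P(g)\ge r:=\alpha^\rho/d^K$.

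For such a test, (5) shows that $(A\cap g)\setminus Z_j$ has mass at most $2\alpha f_j$, so it is admitted. Mark it, and give it the unassigned points of $W_A\setminus Z_j$ that it contains. By Azuma's inequality, we reach $s$ successes, or stop earlier, except with probability $e^{-N/8}$. We use only the first $s$ successes. After them, the unassigned mass is at most $(1-r)^sD(W_A)\le\zeta D(W_A)$.

Because the loads are disjoint, each level leaves mass at most $\zeta\mu$ unassigned. Every other point of $W\setminus Z^y$ lies in a marked cell at level $J$. Hence

$$D(W\setminus Z^y)\le J\zeta\mu+s^Jf_J\le(J+1)\zeta\mu.$$

Lemma 3 also gives $D(Z^y\setminus W)\le(J+1)\zeta\mu$. The two bounds sum to $\mu/4$.

*Resources.* Each cell has at most $N(d/\alpha)^K+1$ children, and $J$ is constant. So the numbers of cells, subroutine calls and queries are polynomial in $d/\varepsilon$. For large $C$, a union bound gives success probability at least $5/6$. In the polynomial-time version, each new set is described by adding polynomially many gates to a shared circuit, so the total time is polynomial.

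At level $j$, screening needs $n=O(1/(\tau^2\alpha^2f_j))$. Purge and admission need $n=\tilde O(1/(\alpha^2f_j))$. Step 1 needs $n=\tilde O(1/\varepsilon)$. Since $f_j\ge\alpha^J$ and $\alpha^J\le\varepsilon$, the choice $n=\tilde O(\alpha^{-J-2K-2})$ suffices throughout.

Screening runs at the same level do not use each other's answers, so their $i$th queries can share a batch. The depth is therefore $\tilde O(\alpha^{-K})$. By (4), the product of $n$ and the depth is

$$\tilde O\Big(\varepsilon^{-\frac{J+3K+2}{J(1-\rho)}}\Big).$$

Taking $J$ large and applying Lemma 6 proves both claims. ∎

**Proof of Lemma 4.** We first show that, with probability at least $2/3$, some output $g$ satisfies

$$\mu P(g)\ge\omega\sqrt{t/n},\qquad t=\max\{Q(g),1/n\}. \tag{6}$$

Let $D=(1-\mu)Q+\mu P$. Consider the valid $\mathrm{VSTAT}(n)$ oracle for $(D,c)$ that copies Probe's answers until one would be invalid, and answers exactly from then on. Against this oracle, the learner succeeds with probability at least $2/3$. On that event, one of the following two cases occurs.

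*Case 1: all of Probe's answers are valid.* Then Probe obtains $h$ with $D(h\ne c)\le\mu/4$. The set $g=\{h\ne y\}$ has $P(g)\ge3/4$ and $Q(g)\le\mu/2$. Since $1/n\le\mu$, we have $\sqrt{t/n}\le\mu$, and (6) follows.

*Case 2: the answer to some query $\phi$ is invalid.* The mean of this query under $(D,c)$ is

$$p=(1-\mu)Q(\phi_y)+\mu P(\phi_{1-y})\ge Q(\phi_y)/2.$$

The answer is within $1/(2n)$ of $Q(\phi_y)$, so

$$\mu\,|P(\phi_{1-y})-Q(\phi_y)|>\sqrt{\frac{Q(\phi_y)}{2n}}+\frac1{2n}.$$

By (3), $n\mu^2\le1/2$, and hence $\mu Q(\phi_y)\le\sqrt{Q(\phi_y)/(2n)}$. The difference inside the absolute value must therefore be positive. Moreover, $\phi_y\ge\eta_y\phi_{1-y}$ pointwise, because $1-\eta_y>\eta_{1-y}$. Thus

$$\mu P(\phi_{1-y})>\sqrt{\frac{\eta_yQ(\phi_{1-y})}{2n}}+\frac1{2n}.$$

Let $g_i=\{\phi_{1-y}\ge i/k\}$. The average of the indicators of $g_1,\dots,g_k$ lies between $\phi_{1-y}-1/k$ and $\phi_{1-y}$. Since $1/k\le1/(4n)$ and the square root is concave,

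$$\frac1k\sum_i\mu P(g_i)>\frac1k\sum_i\Big(\sqrt{\frac{\eta_yQ(g_i)}{2n}}+\frac1{4n}\Big).$$

The inequality holds for at least one individual term, and the corresponding $g_i$ satisfies (6).

It remains to deduce the lemma from (6). Since $P(g)\le1$, we have $t\le n\mu^2/\omega^2=\beta$. Since $\rho<1/2$ and $t\ge1/n$, we have $\sqrt t\ge t^\rho n^{\rho-1/2}$. Therefore

$$P(g)\ge\frac{\omega\,t^\rho n^{-1/a}}\mu=\frac{\omega\,t^\rho}{4d^{K/a}}\ge\frac{\omega\,t^\rho}{4d^K}.\qquad∎$$

**Proof of Theorem 2.** Let $\rho=1-1/a$. For constant $J$, all resources of Algorithm 2 are polynomial in $d/\alpha$. Fix $c$, $Q$ and $P$. Starting from $A_0=\mathcal X$, we follow sets $A_j\in\mathcal H_j$ until $Q(A_j)\le\alpha$.

If $Q(A_j)>\alpha$, the simulation of $Q(\cdot\mid A_j)$ is valid by (1). Apply Lemma 4 with the alternative $P(\cdot\mid A_j)$. Except with probability $3^{-2J}\le1/(2J)$, there are a child $A_{j+1}$ and a number $t_j\in[1/n,\beta]$ such that

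$$Q(A_{j+1})\le t_jQ(A_j),\qquad P(A_{j+1})\ge\frac\omega{4d^K}\,t_j^\rho\,P(A_j).$$

Since $\beta^J=\alpha$, with probability at least $1/2$ the path reaches a first index $j\le J$ with $Q(A_j)\le\alpha$. At this index, $t_0\cdots t_{j-2}\ge Q(A_{j-1})>\alpha$ and $t_{j-1}\ge1/n$. Hence

$$P(A_j)\ge\Big(\frac\omega{4d^K}\Big)^J\Big(\frac\alpha n\Big)^\rho.$$

Finally, $n\le\mathrm{poly}(d)\,\alpha^{-2/((2-a)J)}$. For large $J$, the power is at least $\alpha^{\rho+\delta}/\mathrm{poly}(d)$. ∎

**Proof of Theorem 3.** Lemma 2(b) with $A=\mathcal X$ and $m=\varepsilon$ gives $a^*\le2$. Theorem 1 gives $a^*\le1/(1-\rho^*)$ when $\rho^*<1$. By Lemma 6 and Theorem 1, both bounds are attained with samples, up to any $\delta>0$.

Next, $a^*\ge1$. Among three distinct concepts, some two agree at a point $x_0$ and differ at a point $x_1$. Put mass $2\varepsilon$ on $x_1$ and the rest on $x_0$. If $n\le1/(2\varepsilon)$, the exact answers for one concept are valid for the other. No hypothesis has error at most $\varepsilon$ for both, so the learner fails on one of them. Letting $\varepsilon\to0$ with $d$ fixed proves the claim.

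This completes the proof if there is no noise or if $a^*=2$. Otherwise, apply Theorem 2 with any $a\in(a^*,2)$ and each $y$ with $\eta_y>0$. It gives $\rho^*\le1-1/a$. Letting $a$ decrease to $a^*$ yields $a^*\ge1/(1-\rho^*)$. ∎

**Proof of Proposition 1.** *Covers give screening.* Let $\tau=(\alpha/(2d))^K$, and start with $R$ uniform. Take the list for $R$ at level $\alpha/2$, and estimate $Q(g)$ within $\tau/4$ for each member $g$.

Suppose that some estimate differs from $R(g)$ by more than $3\tau/4$. Then $|Q(g)-R(g)|\ge\tau/2$, and the sign is known. Multiply $R$ on $g$ by $e^{\pm\tau/2}$ according to that sign, renormalize, and repeat. By Hoeffding's lemma, $\mathrm{KL}(Q\|R)$ falls by at least $\tau^2/4-\tau^2/32$. So there are at most $5\tau^{-2}\ln|\mathcal X|$ updates.

When no update is needed, $Q$ and $R$ agree within $\tau$ on the list, and we output it. The covering sets have $Q$-measure at most $\alpha/2+\tau\le\alpha$. One of them has power at least $(\alpha/2)^\rho/d^K$.

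*Screening gives covers.* Fix $R$. Run the screening algorithm at level $\alpha/2$ independently $T$ times, answering every query $\phi$ by $R(\phi)$. Let $\tau=(\alpha/(2d))^K$, $r=(\alpha/2)^\rho/d^K$ and $k=\lceil2/\tau\rceil$. Let $\mathcal G$ contain all outputs and all sets $\{\phi\ge i/k\}$, $1\le i\le k$. If a distribution $Q$ agrees with $R$ within $\tau/2$ on $\mathcal G$, then all the answers were valid for $Q$.

Fix a concept $c$ and a null $Q$. Call a run *useful* if it receives an answer invalid for $Q$, or if it outputs a set of $Q$-measure at most $\alpha/2$ that contains an $r$-fraction of the still uncovered points of $\{c\ne y\}$. In the latter case, add that set to the cover. Taking $P$ uniform on the uncovered points shows that each run is useful with conditional probability at least $1/2$.

Let $s=\lceil(1+\ln|\mathcal X|)/r\rceil$ and $T\ge4s$. Except with probability $e^{-T/8}$, there are $s$ useful runs. In that case, if $Q$ agrees with $R$ within $\tau/2$ on $\mathcal G$, then $\{c\ne y\}$ is covered by $s$ members of $R$-measure at most $\alpha$.

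To handle all nulls, let $G=T\cdot\mathrm{poly}(d/\alpha)$ be a deterministic bound on $|\mathcal G|$, and let $N'=\lceil8\tau^{-2}\ln(4G)\rceil$. Suppose that some null agrees with $R$ within $\tau/4$ on $\mathcal G$. By Hoeffding's inequality, some empirical distribution of $N'$ points from it agrees with $R$ within $\tau/2$. It therefore suffices to take a union bound over at most $|\mathcal C_d||\mathcal X|^{N'}$ pairs $(c,Q)$. Since $N'$ grows only logarithmically with $T$, some $T=\mathrm{poly}(d/\alpha)$ makes the total failure probability less than one. Enlarging $K$ gives the stated property. ∎

**Proof of Proposition 2.** Example 1 gives $\rho_1=0$. Suppose that label $0$ has a screening algorithm with exponent $\rho<1$ and constant $K$. Take $\alpha=d^{-C}$ with $C=(K+1)/(1-\rho)$, and put $\tau=(\alpha/d)^K\le\alpha$. Fix an integer $t>3K(C+1)$, and let $d$ be large.

Let $U$ be uniform on $\{0,1\}^d$. For $|S|=t$, let $\chi_S(x)=(-1)^{\#\{i\in S:\,x_i=0\}}$. Let $Q_S$ have density $1-\chi_S$ with respect to $U$, and let $P_S$ be uniform on the points that satisfy the conjunction over $S$. Then $Q_S$ is a null, $P_S$ is an alternative, and $P_S\le2^tU$.

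Run the algorithm with the answers $U(\phi)$. By Parseval's identity, each query or output $\phi$ satisfies $|Q_S(\phi)-U(\phi)|>\tau$ for at most $\tau^{-2}$ sets $S$. In total, at most $2(d/\alpha)^{3K}=o\big(\binom dt\big)$ sets $S$ are exceptional.

For every other $S$, all answers are valid. Moreover, each output with $Q_S(g)\le\alpha$ has $U(g)\le2\alpha$, and hence

$$P_S(g)\le2^{t+1}\alpha<\alpha^\rho/d^K.$$

So against the oracle that answers $U(\phi)$ whenever this is valid, the success probability averaged over $S$ is $o(1)$. This is a contradiction. ∎

**Proof of Proposition 3.** A *dyadic box* is a product of $k$ dyadic intervals. Each of $\{c=0\}$ and $\{c=1\}$ is a union of at most $V=d(2\ell)^k$ dyadic boxes. Each point lies in $(\ell+1)^k$ dyadic boxes.

Starting from $\mathcal X$, estimate the $Q$-measure of each visited box once, within $\alpha/4$. If the estimate exceeds $\alpha/2$, visit its at most $2k$ halves. Otherwise output it. Boxes that are split have measure above $\alpha/4$, so there are at most $4(\ell+1)^k/\alpha$ of them. Every output has measure at most $\alpha$.

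A dyadic box of measure zero is contained in an output, namely the first unsplit box on any chain of halvings that leads to it. Hence $V$ outputs cover $\{c\neq y\}$, and $\rho_y=0$.

It remains to check noise-free learnability. If either label has probability below $\varepsilon$, a constant hypothesis suffices. Otherwise, screen with $y=0$ and greedily cover the positive mass by outputs, using queries of inverse polynomial tolerance. After $O(V\log(2/\varepsilon))$ steps, positive mass at most $\varepsilon/2$ is left. The covered negative mass is $O(\alpha V\log(2/\varepsilon))$, which is at most $\varepsilon/2$ for an inverse polynomial $\alpha$. ∎

**Proof of Theorem 4.** It suffices to define the class for large $d$. Let $b=\lfloor\sqrt{\log_2d}\rfloor$, $H=\lceil b^{3/2}\rceil$ and $\lambda=120b^3$. Take $B$, $M$ and the sets $S_i$ from Lemma 7. Then $B$, $M$ and $\lambda^H$ are all at most $d$.

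Let $\mathcal X=[B]^H$. For $\mathbf i\in[M]^H$, let $c_{\mathbf i}$ be the indicator of $S_{i_1}\times\dots\times S_{i_H}$. Each concept is a conjunction of some of the $HB$ conditions $x_j\ne\sigma$. Hence Assumption 2 holds, and the argument of Example 1 gives $\rho_1=0$.

*Step 1: a screening algorithm for label $0$.* We build a tree whose nodes are pairs $(A,w)$ with $Q(A)\le w$. At depth $j$, the set $A$ has the form $T_1\times\dots\times T_j\times[B]^{H-j}$. The root is $(\mathcal X,1)$, and a node is expanded if $j<H$ and $w>\alpha$.

To expand a node, estimate $Q(A\cap\{x_{j+1}=\sigma\})$ within $\alpha/B$ for each symbol $\sigma$, and call the estimate $v_\sigma$. Let $z_\sigma$ be the smallest element of $\{2^{-b},\dots,1/2,1\}$ that is at least $\min\{1,(v_\sigma+\alpha/B)/w\}$. Then

$$Q(A\cap\{x_{j+1}=\sigma\})\le wz_\sigma,\qquad\sum_\sigma z_\sigma\le1+\frac{2(Q(A)+2\alpha)}w\le7.$$

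Let $L_z=\{\sigma:z_\sigma=z\}$. The children are the pairs $(A\cap\{x_{j+1}\in T\},\,w\pi)$ for the following choices:

- $T=\{\sigma\}$ and $\pi=z_\sigma$, for each symbol $\sigma$;
- $T=S_i\cap L_z$ and $\pi=\min\{1,z|T|\}$, whenever $L_z$ is nonempty and $|T|\ge8b^2|L_z|^\rho$.

The algorithm outputs all the sets in the tree.

*Step 2: the size of the tree.* Fix $z$, and divide the sets of the second kind into at most $b$ dyadic ranges of size. By Lemma 7(b), each range contributes at most $16b|L_z|$ to the sum of their sizes. So the factors $\pi$ at a node sum to at most

$$7+16b^2\sum_zz|L_z|\le\lambda.$$

The total weight at depth $j$ is thus at most $\lambda^j\le d$, and at most $d/\alpha$ nodes are expanded at each depth. Each has at most $B+(b+1)M$ children. The algorithm therefore runs in polynomial time.

*Step 3: its power.* Fix $c_{\mathbf i}$ and an alternative $P$. We follow a path on which $T_k\subseteq S_{i_k}$ for all $k\le j$ and $P(A)\ge\lambda^{-j}w^\rho$. At an expanded node, put $S=S_{i_{j+1}}$. For some $z$,

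$$P(x_{j+1}\in S\cap L_z\mid A)\ge1/(b+1).$$

If $|S\cap L_z|\ge8b^2|L_z|^\rho$, take the corresponding child of the second kind. Its conditional probability is at least $1/(b+1)\ge\pi^\rho/\lambda$. Otherwise, because $|L_z|\le7/z$, some $\sigma\in S\cap L_z$ has conditional probability at least

$$\frac1{8b^2(b+1)|L_z|^\rho}\ge\frac{z^\rho}\lambda,$$

and we take that child. The invariant is preserved in both cases.

The path ends either with $w\le\alpha$, or at depth $H$, where $A\subseteq\{c_{\mathbf i}=1\}$ and so $Q(A)=0$. Since every factor is at least $1/B$, its last node has $w\ge\alpha/B$. This node satisfies $Q(A)\le\alpha$ and $P(A)\ge\alpha^\rho/d^2$. Hence $\rho_0\le\rho$.

*Step 4: a hypercontractive inequality.* For $\psi:[B]\to\mathbb R$, let $(\mathcal T\psi)(i)$ be the average of $\psi$ over $S_i$. All norms are taken with respect to uniform probability measures. Put $p=1/\rho$ and $q=b/2$, so that $q\ge p$ for large $d$.

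Let $L\subseteq[B]$ be nonempty. By Lemma 7, $(\mathcal T1_L)(i)\le16b^2(|L|/B)^\rho$ for all but at most $B$ indices $i$. At those indices it is at most $1$. Since $(B/M)^{1/q}\le1/B$,

$$\|\mathcal T1_L\|_q\le17b^2(|L|/B)^\rho.$$

Now let $\|\psi\|_p=1$. Then $|\psi|\le B$, so

$$|\psi|\le1+\sum_{k=0}^b2^{k+1}1\{|\psi|\ge2^k\}.$$

By Markov's inequality, the set $L=\{|\psi|\ge2^k\}$ satisfies $(|L|/B)^\rho\le2^{-k}$. It follows that

$$\|\mathcal T\psi\|_q\le1+34b^2(b+1)\le\lambda.$$

For $p\le q$, Minkowski's integral inequality gives $\|\mathcal T^{\otimes H}\|_{p\to q}\le\|\mathcal T\|_{p\to q}^H$ (Beckner, 1975). The right side is at most $\lambda^H\le d$.

Let $U$ be uniform on $\mathcal X$, and let $P_{\mathbf i}$ be uniform on $\{c_{\mathbf i}=1\}$. Then $P_{\mathbf i}(g)=(\mathcal T^{\otimes H}1_g)(\mathbf i)$. For every fixed $g\subseteq\mathcal X$ and uniform $\mathbf i$, Markov's inequality gives

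$$\Pr\big(P_{\mathbf i}(g)>d^2U(g)^\rho\big)\le d^{-b/2}. \tag{7}$$

*Step 5: the lower bound.* Suppose that label $0$ has a screening algorithm with exponent $\rho'<\rho$ and constant $K$. Take $\alpha=d^{-C}$ with $C=(K+3)/(\rho-\rho')$. Let $Q_{\mathbf i}$ be $U$ conditioned on $\{c_{\mathbf i}=0\}$. Its total variation distance from $U$ is at most

$$(2B^{\rho-1})^H=2^{-\Omega(b^{5/2})},$$

which is smaller than every inverse polynomial in $d$.

For large $d$, the answers $U(\phi)$ are therefore valid for every $\mathbf i$, and the resulting list does not depend on $\mathbf i$. Any output with $Q_{\mathbf i}(g)\le\alpha$ has $U(g)\le2\alpha$. By (7), except with probability $(d/\alpha)^Kd^{-b/2}=o(1)$, all such outputs satisfy

$$P_{\mathbf i}(g)\le d^2(2\alpha)^\rho<\alpha^{\rho'}/d^K.$$

This is a contradiction, so $\rho_0=\rho$.

By Theorem 3, when $\eta_0>0$ this class has $a^*=1/(1-\rho)$, which takes every value in $(1,2)$. Propositions 2 and 3 supply the two endpoints. ∎
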